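# Pointwise Convergence of Iterative Filtering and the Arithmetic of the Filter Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterative Filtering extracts a component from a signal by repeatedly subtracting a moving average. For doubly convolved filters this iteration converges in $L^2$. We ask whether, for a prescribed filter length, it also converges at individual instants.

For periodic signals and the triangular filter, the answer depends on the ratio $L\in(0,1]$ of the filter length to the period. If $L$ is rational, the iteration converges uniformly for every continuous signal. If $L$ is irrational, the iterates of a generic continuous signal are unbounded at almost every instant. We characterize the lengths that give almost everywhere convergence for all doubly convolved filters built from piecewise exponential polynomials. We also construct a $C^\infty$ filter for which no $L\in(0,1]$ does.

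For the triangular filter we determine the exact size of the phenomenon. The $N$-th iterate of an $L^2$ signal is $o(\sqrt{\log\log N})$ almost everywhere, and the iterates converge almost everywhere if $\sum|\widehat s(k)|^2\log\log(|k|+16)<\infty$. Both statements are sharp for every irrational $L$. On $n$ samples, the maximal function of the iterates has norm of order $\sqrt{\log\log n}$ for most filter lengths, and never of larger order.

## 1 Introduction

The Empirical Mode Decomposition [11] splits a non-stationary signal into oscillatory components, called Intrinsic Mode Functions (IMFs). Iterative Filtering (IF), introduced by Lin, Wang and Zhou [18], replaces the envelopes of that method by convolution with a filter. Both methods are meant to describe a signal locally in time, since amplitudes and frequencies are read from an IMF instant by instant.

The inner loop of IF, which produces one IMF, has been analyzed for signals of a continuous variable [3, 10] and for bounded sequences [20]. Cicone and Zhou [4] described the effect of the stopping criterion and, by extending the signal periodically, obtained an implementation based on the FFT. They also observed that IF creates no fake oscillations, in the sense that it amplifies no Fourier coefficient; see also [2].

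For signals of a continuous variable, the Fourier representation of the iterates gives convergence in $L^2$. It gives uniform convergence if the spectrum is absolutely summable. It does not tell us whether, for a general continuous signal, the value of an IMF at a given instant settles down as the tolerance of the stopping criterion is reduced. To our knowledge this question has not been considered.

We show that the value can fail to settle at almost every instant. This happens for the triangular filter, the example worked out in [4], exactly when the filter length is an irrational multiple of the period. It does not happen for the same filter on $L^2(\mathbb R)$, so the periodic extension is responsible. Throughout, the filter length is prescribed and kept fixed, as in the inner loop theorems of [3, 4].

The reason is that IF removes frequencies in the order of the values of the Fourier transform of the filter. It therefore sums a rearranged Fourier series. The existence of almost everywhere divergent rearrangements goes back to Kolmogorov, Zahorski and Olevskii (see [16]), and abstract contractions of $L^2$ with divergent iterates go back to Burkholder [1]. In those results the rearrangement or the operator is designed for the purpose. Here both are dictated by the filter.

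The closest work is that of Karagulyan, who used tree systems with spectra in planar sectors to prove divergence results in two variables [14, 15]. Our lower bounds adapt his construction. The two variables are replaced by two features of a single integer frequency $k$: its size, and the position of $Lk$ modulo one. Our upper bound adapts the martingale method for maximal multipliers of [5, 8, 9, 13]. The arithmetic of a box width is also known to matter in statistical deconvolution [12].

Section 2 decides between convergence and divergence for a class of filters that includes many standard windows. Section 3 gives sharp results for the triangular filter, and Section 4 treats the discrete algorithm.

## 2 Pointwise behavior of IF in the continuous setting

Let $\mathbb T=\mathbb R/\mathbb Z$ and $e(x)=e^{2\pi ix}$, and let $\langle x\rangle$ be the distance from $x$ to $\mathbb Z$. Signals are real valued. A property is *generic* in a Banach space if it holds on a dense $G_\delta$ set.

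**Definition 1.** A *filter* is a function $w=h*h$, where $h$ is bounded, even, nonnegative, supported in $[-\frac12,\frac12]$ and of integral one. It is *elementary* if there are breakpoints $-\frac12=t_1<\dots<t_J=\frac12$ such that, between consecutive breakpoints, $h$ is a finite linear combination of functions $x^me^{cx}$, with $m\ge0$ an integer and $c\in\mathbb C$.

Fix a filter length $0<L\le1$ and put $w_L=L^{-1}w(\cdot/L)$. One step of the inner loop is $\mathcal Ms=s-w_L*s$. For $s\in L^2(\mathbb T)$ and $N\ge1$,

$$\mathcal M^Ns(x)=\sum_{k\in\mathbb Z}(1-\lambda(k))^N\,\widehat s(k)\,e(kx),\qquad \lambda(k)=\widehat w(Lk)\in[0,1].\tag{1}$$

Hence $\mathcal M^Ns$ converges in $L^2$ to $\mathrm{IMF}_1$, the projection of $s$ on the frequencies where $\lambda$ vanishes.

With the stopping criterion of [4], the loop ends at the first $N=N(\delta)\ge1$ for which $\|\mathcal M^Ns-\mathcal M^{N+1}s\|_2<\delta$. By (1), these norms are either all zero or strictly decreasing to zero. In the second case $N(\delta)$ takes every positive integer value as $\delta$ decreases. Reducing the tolerance therefore leads to the following question.

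**Problem 1.** For which $w$, $L$ and $s$ does $\mathcal M^Ns(x)$ converge for almost every $x$?

### 2.1 The inner loop as a family of projections

We first replace the iterates by sharp cutoffs, using a standard square function argument (compare [6]). Propositions 1 and 2 use only formula (1), with an arbitrary even $\lambda$ taking values in $[0,1]$.

**Proposition 1.** *Let $\beta$ be a positive integer, $E$ a symmetric set of frequencies, and $\nu:E\to\mathbb Z$ an even function with $\kappa^{-1}\le2^{\beta\nu}\lambda\le\kappa$ on $E$. Let $Q_j$ be the Fourier projection on $\{k\in E:\nu(k)>j\}$, and let $I_j=\{N:2^{\beta j}\le N<2^{\beta(j+1)}\}$. If $s\in L^2$ has spectrum in $E$, then*

$$\sum_{j\ge0}\Big\|\max_{N\in I_j}|\mathcal M^Ns-Q_js|\Big\|_2^2\le C_{\beta,\kappa}\|s\|_2^2 .$$

*In particular these maxima tend to zero almost everywhere. The same holds on $\mathbb R$.*

*Proof.* Let $N_j=2^{\beta j}$. By the Cauchy–Schwarz inequality,

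$$\max_{N\in I_j}|\mathcal M^Ns-Q_js|^2\le2|\mathcal M^{N_j}s-Q_js|^2+2^{\beta+1}\sum_{N\in I_j}N|\mathcal M^{N+1}s-\mathcal M^Ns|^2 .$$

The bounds $1-N\lambda\le(1-\lambda)^N\le1/(N\lambda)$ give

$$|(1-\lambda)^{N_j}-\mathbf 1_{\nu>j}|\le\kappa2^{-\beta|j-\nu|}.$$

Moreover $\sum_NN\lambda^2(1-\lambda)^{2N}\le1$. Integrate, apply Parseval's identity and sum over $j$. ∎

Let $S_n$ be the projection on the frequencies of modulus less than $n$. We use the Carleson–Hunt theorem [7]: on $\mathbb T$ and on $\mathbb R$,

$$\Big\|\sup_{n>0}|S_ns|\Big\|_2\le C\|s\|_2,\qquad S_ns\to s\ \text{ a.e. as }n\to\infty.\tag{2}$$

### 2.2 Signals amplified by the inner loop

For $d\ge1$ put $R=16^d$ and arrange $V=\{1,\dots,2^d-1\}$ as a complete binary search tree. Thus the left subtree of a node $v$ contains only numbers smaller than $v$, and the right subtree only larger ones. Let $i(v)\in\{0,\dots,d-1\}$ be the depth of $v$. We write $u\prec v$ if $u$ is a strict ancestor of $v$.

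**Definition 2.** Integers $k_0$ and $\mathbf k=(k_v)_{v\in V}$ form a *frequency tree* of depth $d$ and level $\mu\in(0,1]$ if, for every $v\in V$,

$$\mu R^{-4v-1}\le\lambda(k)\le\mu R^{-4v+1}\quad\text{for all }k\in\Omega_v,$$

where

$$\Omega_v=\Big\{k_0+k_v+\sum_{u\prec v}m_uk_u:\ m_u\in\mathbb Z,\ |m_u|\le R\Big\}.$$

The inner loop removes $\Omega_1,\Omega_2,\dots$ one after the other. We exploit this with a stopped version of the tree systems of [14, 15].

**Proposition 2.** *For every $0<\varepsilon<1$ there are $d_\varepsilon$ and $c_\varepsilon>0$ with the following property. Given a frequency tree of depth $d\ge d_\varepsilon$ and a Borel probability measure on $\mathbb T$, there is a real trigonometric polynomial $s$, with $\|s\|_\infty\le1$ and spectrum in $\pm\bigcup_v\Omega_v$, such that*

$$\max_{N\le\mu^{-1}R^{2^{d+2}}}|\mathcal M^Ns(x)|\ge c_\varepsilon\sqrt d$$

*outside a set of measure at most $\varepsilon$.*

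*Proof.* **A random path.** Let $\theta_0$ and $\theta=(\theta_v)_{v\in V}$ be independent and uniform on $\mathbb T$. Start at the root $v_0$. At $v_i$ put $z_i=e(\theta_{v_i})$, and move to the left child if $\operatorname{Re}z_i>0$ and to the right child otherwise. Each step reads a new coordinate, so $z_0,\dots,z_{d-1}$ are independent and uniform on the unit circle.

Put $\tau(\theta)=v_{d-1}$ if $\operatorname{Re}z_{d-1}>0$, and $\tau(\theta)=v_{d-1}+1$ otherwise. By the ordering of the tree,

$$v_i\ge\tau(\theta)\iff\operatorname{Re}z_i>0.\tag{3}$$

Let $B=2\sqrt{d/\varepsilon}$. Let $E_v$ be the event that the path visits $v$ and that $|z_0+\dots+z_j|\le B$ for all $j<i(v)$. This event depends only on the $\theta_u$ with $u\prec v$. Define

$$f_v=e(\theta_v)\mathbf 1_{E_v},\qquad T_\tau=\sum_{v\ge\tau}f_v\quad(1\le\tau\le2^d).$$

The full sum $T_1$ is the random walk $\sum z_i$, stopped when its modulus first exceeds $B$. So $|T_1|\le B+1$ everywhere.

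By Kolmogorov's inequality, the walk is stopped with probability at most $d/B^2=\varepsilon/4$. If it is not stopped, (3) gives $\operatorname{Re}T_{\tau(\theta)}=\sum_i(\operatorname{Re}z_i)_+$. These summands have mean $1/\pi>1/4$. Hence, for large $d$,

$$\mathbb P\Big(\max_\tau|T_\tau|\ge d/4\Big)\ge1-\varepsilon/2.\tag{4}$$

**Smoothing.** Let $\sigma$ denote the Fejér mean of degree $R$ in every variable $\theta_v$, and put

$$G=\sigma T_1=\sum_mc_m\,e(m\cdot\theta).$$

Then $|G|\le B+1$. A frequency $m\in\mathbb Z^V$ of $\sigma f_v$ has $m_v=1$, has $|m_u|\le R$ for $u\prec v$, and has all other entries zero. So the spectra of the $\sigma f_v$ are disjoint, and $k_0+m\cdot\mathbf k\in\Omega_v$ on the spectrum of $\sigma f_v$.

In each single variable, with the others fixed, $E_v$ is an intersection of at most $d$ arcs. Thus $f_v$ has variation $O(d)$ in that variable, and its $n$-th Fourier coefficient is $O(d/|n|)$. The Fejér mean in that variable therefore changes $f_v$ by $O(dR^{-1/2})$ in $L^2$. These means are contractions and $f_v$ depends on at most $d$ variables, so

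$$\sum_v\|f_v-\sigma f_v\|_2\le Cd^22^dR^{-1/2}=Cd^22^{-d}.$$

**Iterating.** Put $N_\tau=\lceil\mu^{-1}R^{4\tau-2}\rceil$, which is at most $\mu^{-1}R^{2^{d+2}}$. On $\Omega_v$ we have $N_\tau\lambda\le2/R$ if $v\ge\tau$, and $N_\tau\lambda\ge R$ if $v<\tau$. So $(1-\lambda)^{N_\tau}$ differs there from $\mathbf 1_{v\ge\tau}$ by at most $2/R$. Define

$$G_\tau=\sum_m\big(1-\lambda(k_0+m\cdot\mathbf k)\big)^{N_\tau}c_m\,e(m\cdot\theta).$$

Parseval's identity gives $\|G_\tau-\sigma T_\tau\|_2\le2(B+1)/R$. Consequently

$$\Big\|\max_\tau|G_\tau-T_\tau|\Big\|_2\le2^{d+1}(B+1)/R+Cd^22^{-d},$$

which tends to zero as $d\to\infty$. By (4), for large $d$ we have $\max_\tau|G_\tau|\ge d/5$ with probability at least $1-3\varepsilon/4$.

For fixed $\zeta\ne0$, the inequality $|\operatorname{Re}(e(\theta_0)\zeta)|<\varepsilon|\zeta|/4$ has probability at most $\varepsilon/4$. Therefore

$$\mathbb P\Big(\max_\tau\big|\operatorname{Re}\big(e(\theta_0)G_\tau(\theta)\big)\big|\ge\varepsilon d/20\Big)\ge1-\varepsilon.\tag{5}$$

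**The signal.** Put

$$s(x)=(B+1)^{-1}\operatorname{Re}\big[e(\theta_0+k_0x)\,G(\theta+x\mathbf k)\big].$$

Then $\|s\|_\infty\le1$, and $\mathcal M^{N_\tau}s$ is given by the same formula with $G_\tau$ in place of $G$. For each $x$, the pair $(\theta_0+k_0x,\theta+x\mathbf k)$ has the same law as $(\theta_0,\theta)$. By (5) and Fubini's theorem, some choice of $(\theta_0,\theta)$ gives

$$\max_\tau|\mathcal M^{N_\tau}s(x)|\ge\frac{\varepsilon d}{20(B+1)}\ge c_\varepsilon\sqrt d$$

outside a set of measure at most $\varepsilon$. ∎

The usual category argument turns large amplification into divergence.

**Proposition 3.** *Let $X$ be a Banach space, continuously embedded in $C(\mathbb T)$, in which the real trigonometric polynomials form a dense subspace. Let $\omega(N)\ge1$. For $A\in\mathbb N$, let $U_A$ be the set of $s\in X$ such that $\sup_N|\mathcal M^Ns|/\omega(N)>A$ on a set of Lebesgue measure greater than $1-1/A$.*

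*Then $U_A$ is open. If every $U_A$ meets the closed unit ball, a generic $s\in X$ satisfies $\limsup_N|\mathcal M^Ns|/\omega(N)=\infty$ almost everywhere.*

*Proof.* If $s\in U_A$, the defining condition already holds with finitely many $N$ and with a threshold slightly larger than $A$. Each $\mathcal M^N$ is bounded on $C(\mathbb T)$, so $U_A$ is open.

For a trigonometric polynomial $s_0$ we have $|\mathcal M^Ns_0|\le\sum_k|\widehat{s_0}(k)|$ for all $N$. Hence, given $t>0$, we have $s_0+ts\in U_A$ whenever $s\in U_{A'}$ and $A'$ is large enough. Choosing $s$ in the unit ball shows that $U_A$ is dense. Apply Baire's theorem to $\bigcap_AU_A$. ∎

Frequency trees exist as soon as $\lambda$ combines power decay with an oscillating factor that touches zero.

**Proposition 4.** *Let $\Gamma$ be a closed connected subgroup of some $\mathbb T^J$, and let $g\in\Gamma$ have dense multiples. Let $P:\Gamma\to[0,\infty)$ be continuous and vanish somewhere but not everywhere. Suppose that, for some integers $q\ge1$, $r\ge0$ and some $\beta>0$,*

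$$(r+qn)^\beta\lambda(r+qn)-P(ng)\to0\qquad(n\to+\infty).\tag{6}$$

*Then there are frequency trees of every sufficiently large depth.*

*Proof.* Fix $d$ with $R\ge2^{\beta+2}$. Write $|\cdot|$ for the distance to $0$ in a translation invariant metric on $\Gamma$. By connectedness, some zero $y$ of $P$ is a limit of points where $P>0$.

We can therefore choose $\eta_i\in\Gamma$ and $\gamma_i>0$, successively for $i=d-1,\dots,0$, such that:

- $a_i:=P(y+\eta_i)>0$, and $a_i/2\le P\le2a_i$ within distance $2\gamma_i$ of $y+\eta_i$;
- for $j<i$, we have $dR|\eta_j|\le\gamma_i$ and $a_jR^{2^{d+2}}(4dR)^\beta\le a_i$.

Put $\gamma=\min_i\gamma_i/(dR+2)$. For large $T$ put $K_v=T(a_{i(v)}R^{4v})^{1/\beta}$. Then $K_u\le K_v/(4dR)$ whenever $u\prec v$.

The rotation by $g$ is minimal, so its visits to any ball have bounded gaps. Fix $n_0\ge0$ with $|n_0g-y|\le\gamma$. Choose integers $n_v$ with

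$$|n_vg-\eta_{i(v)}|\le\gamma,\qquad qn_v=K_v+O(1),$$

where the error is bounded independently of $T$. Set $k_0=r+qn_0$ and $k_v=qn_v$.

Let $k=r+qn\in\Omega_v$ and $i=i(v)$. Then

$$|k-K_v|\le K_v/4+O(1),\qquad|ng-y-\eta_i|\le\gamma_i+(dR+2)\gamma\le2\gamma_i .$$

For large $T$ we thus have $K_v/2\le k\le2K_v$ and, by (6), $a_i/4\le k^\beta\lambda(k)\le4a_i$. So $\lambda(k)$ is within a factor $2^{\beta+2}\le R$ of $a_iK_v^{-\beta}=T^{-\beta}R^{-4v}$. Take $\mu=T^{-\beta}$. ∎

### 2.3 Inner loop convergence and the filter length

**Definition 3.** The length $L$ is *regular* for $w$ if there is $q\ge1$ such that each residue class modulo $q$ satisfies one of two conditions. Either $\lambda(k)=0$ for all large positive $k$ in the class, or there is a positive integer $\beta$ such that $k^\beta\lambda(k)$ stays between two positive constants for those $k$.

**Theorem 1.** *Let $w$ be an elementary filter.*

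1. *If $L$ is regular, then every $s\in L^2(\mathbb T)$ satisfies $\|\sup_N|\mathcal M^Ns|\|_2\le C_{w,L}\|s\|_2$, and $\mathcal M^Ns\to\mathrm{IMF}_1$ almost everywhere.*
2. *If $L$ is not regular, then a generic $s\in C(\mathbb T)$ satisfies*
$$\limsup_{N\to\infty}|\mathcal M^Ns(x)|=\infty\quad\text{for almost every }x.\tag{7}$$

*Proof.* Suppose that $L$ is regular. Finitely many frequencies, and the frequencies where $\lambda=0$, affect neither claim. Split the others according to the class of $|k|$ modulo $q$. On each class Proposition 1 applies with $\nu(k)=\lfloor\log_2|k|\rfloor$. There $Q_js=s-S_{2^{j+1}}s$, so both claims follow from (2).

Suppose that $L$ is not regular. Integration by parts shows that, for large $\xi$, the transform $\widehat h(\xi)$ is a combination of the functions $e(-t_j\xi)$ with rational functions as coefficients. Hence, with $\mathbf t=(t_1,\dots,t_J)$,

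$$\widehat w(\xi)=\frac1{D(\xi)}\sum_{j=0}^m\xi^jP_j(\xi\mathbf t),\tag{8}$$

where $D$ is a monic polynomial and the $P_j$ are trigonometric polynomials on $\mathbb T^J$.

The closed subgroup of $\mathbb T^J$ generated by $L\mathbf t$ has a finite number $q$ of components. The multiples of $g=qL\mathbf t$ are dense in its identity component $\Gamma$.

Fix a residue $r$. If every $P_j(rL\mathbf t+\cdot)$ vanishes on $\Gamma$, then $\lambda$ is eventually zero on this class. Otherwise let $j$ be the largest index for which it does not. Then (6) holds with

$$\beta=\deg D-j,\qquad P=L^{-\beta}P_j(rL\mathbf t+\cdot).$$

Every tail of the sequence $(ng)$ is dense in $\Gamma$. So $\lambda\ge0$ forces $P\ge0$, and $\lambda(k)\to0$ forces $\beta\ge1$.

If $P$ has no zero, the class satisfies the second condition of Definition 3. Since $L$ is not regular, some class must have a function $P$ with a zero. Propositions 4, 2 and 3, with $X=C(\mathbb T)$ and $\omega=1$, now give (7). ∎

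In [4] the frequencies retained in the limit are the zeros of $\widehat w$. The next result shows that having infinitely many such zeros makes divergence the rule.

**Corollary 1.** *Let $w$ be elementary, and let $\widehat w$ have infinitely many real zeros. Then at most countably many lengths are regular. If moreover the breakpoints are rational, then $L$ is regular if and only if it is rational.*

*Proof.* Let $\Gamma$ be the closure of $\mathbb R\mathbf t$ in $\mathbb T^J$. By Kronecker's theorem, the multiples of $L\mathbf t$ are dense in $\Gamma$ unless $L(m\cdot\mathbf t)$ is a nonzero integer for some $m\in\mathbb Z^J$. This excludes countably many $L$, all of them rational if $\mathbf t$ is rational.

For any other $L$ we have $q=1$ in the previous proof. By (8), $\xi^\beta\widehat w(\xi)=P_j(\xi\mathbf t)+O(1/\xi)$ for real $\xi\to\infty$. The positive zeros of the even entire function $\widehat w$ are unbounded, so by compactness $P_j$ has a zero in $\Gamma$. Proposition 4 applies and gives (7), so $L$ is not regular.

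If $\mathbf t$ and $L$ are both rational, (8) shows that $\lambda(k)$ is eventually a rational function of $k$ on each class modulo a suitable $q$. Since $\lambda(k)\to0$, the length is regular. ∎

The second statement covers the self-convolutions of the box, of the cardinal B-splines, of the parabolic window $\frac32(1-4x^2)$ and of the Hann window $1+\cos2\pi x$. Smoothness of the filter is not by itself a remedy.

**Corollary 2.** *There is a $C^\infty$ filter such that, for every $L\in(0,1]$, a generic $s\in C(\mathbb T)$ satisfies (7).*

*Proof.* We choose widths $0<\ell_i\le2^{-i}$, with $\ell_1/\ell_2$ irrational. Let $h_j$ be the convolution of the centered boxes of unit mass and widths $\ell_1,\dots,\ell_j$. The filter $w_j=h_j*h_j$ is elementary, and

$$k^{2j}\,\widehat{w_j}(Lk)=c\prod_{i\le j}\sin^2(\pi\ell_iLk),\qquad c>0 .$$

For $j\ge2$ no length is regular for $w_j$. Indeed, in Definition 3 we may assume that $q$ is a multiple of the denominators of those $\ell_iL\in(0,1)$ that are rational. On the class $k\equiv1\pmod q$ the product never vanishes, and it returns infinitely often arbitrarily close to its value at $k=1$. Its lower limit is zero, because some $\ell_iL$ is irrational. So it is not comparable to any power of $k$.

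Take $X=C(\mathbb T)$ and $\omega=1$. By Theorem 1, for the filter $w_j$ and each $L$, the open set $U_j$ is dense. It therefore contains a trigonometric polynomial of norm at most one. This membership is an open condition on finitely many numbers $\lambda(k)$. By compactness there is $\epsilon_j>0$ such that $U_j$ meets the unit ball for every $L\in[1/j,1]$ and every filter $w$ with $\|\widehat w-\widehat{w_j}\|_\infty\le\epsilon_j$.

Since $\widehat{w_j}$ vanishes at infinity, we can choose $\ell_{j+1}$ so small that

$$\|\widehat{w_{j+1}}-\widehat{w_j}\|_\infty\le2^{-j}\min(\epsilon_2,\dots,\epsilon_j).$$

The infinite convolution $h$ of the boxes is supported in $[-\frac12,\frac12]$. It is $C^\infty$, because $\widehat h$ decays faster than every power. The filter $w=h*h$ satisfies $\|\widehat w-\widehat{w_j}\|_\infty\le\epsilon_j$ for all $j\ge2$. The sets $U_j$ decrease with $j$, so Proposition 3 applies for every $L$. ∎

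## 3 Sharp results for the triangular filter

From now on $w(x)=(1-|x|)_+$, so that $\widehat w(\xi)=\sin^2(\pi\xi)/(\pi\xi)^2$. For $k\ne0$,

$$\tfrac13\rho(k)^2\le\lambda(k)\le3\rho(k)^2,\qquad\rho(k)=\frac{\langle Lk\rangle}{L|k|}.\tag{9}$$

### 3.1 Rational lengths and signals on the line

Divergence requires both an irrational length and the periodic extension.

**Proposition 5.** *For the triangular filter the following hold.*

1. *If $L$ is rational and $s\in C(\mathbb T)$, then $\mathcal M^Ns\to\mathrm{IMF}_1$ uniformly.*
2. *For every $L$ and every $s\in L^2(\mathbb R)$, we have $\mathcal M^Ns\to0$ almost everywhere.*

*Proof.* (1) Trigonometric polynomials are dense, so it suffices to bound $\mathcal M^N$ on $C(\mathbb T)$ uniformly in $N$. Let $L=p/q$. The projection on a residue class modulo $q$ does not increase the supremum norm. On such a class $\lambda(k)=c/k^2$ for $k\ne0$, with $c\ge0$ depending on the class. The case $c=0$ is trivial.

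If $c>0$, then $I-\mathcal M^N$ acts on the class as convolution with the kernel $K$ whose Fourier coefficients are $m(k)$, where

$$m(\xi)=1-(1-c/\xi^2)_+^N,\qquad m(0)=1.$$

We have $0\le m\le\min(1,Nc/\xi^2)$, and $m$ has total variation $2$. For $N\ge2$,

$$|m'(\xi)|\le2Nc|\xi|^{-3}e^{-Nc/(2\xi^2)}\le CN^{-1/2}.$$

Parseval's identity gives $\|K\|_2\le CN^{1/4}$ and $\|(1-e(x))K\|_2\le CN^{-1/4}$. Applying the Cauchy–Schwarz inequality on $\langle x\rangle\le N^{-1/2}$ and on its complement, we get $\|K\|_1\le C$.

(2) By scaling we may take $L=1$. Write $s=\sum_{b\ge1}s_b$, where $s_b$ has spectrum in $E_b=\{2^{-b-1}<\langle\xi\rangle\le2^{-b}\}$. Apply Proposition 1 on $E_b$, with $\beta=2$ and $\nu=b+\lfloor\log_2|\xi|\rfloor$, and then (2). We find that $\mathcal M^Ns_b\to0$ almost everywhere. We also find that $s_b^*=\sup_N|\mathcal M^Ns_b|$ satisfies $\|s_b^*\|_2\le C\|s\|_2$, uniformly in $b$.

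Choose a smooth periodic function $\sum_jc_je(j\xi)$ equal to one on $E_b$, with $\sum|c_j|^2\le2^{1-b}$. Every $F\in L^2$ with spectrum in $E_b$ satisfies $F=\sum_jc_jF(\cdot+j)$. Hence, almost everywhere,

$$s_b^*(x)^2\le2^{1-b}\sum_js_b^*(x+j)^2 .$$

So the $L^2$ norm of $s_b^*$ on any unit interval is at most $C2^{-b/2}\|s\|_2$. Therefore $\sum_bs_b^*<\infty$ almost everywhere, and we may pass to the limit term by term. ∎

### 3.2 Growth of the iterates

In the rest of the paper, constants without a subscript are absolute. On $E=\{k:\langle Lk\rangle\ne0\}$ put

$$\nu(k)=\lfloor\log_2|k|\rfloor+\lfloor\log_2(1/\langle Lk\rangle)\rfloor+\lfloor\log_2L\rfloor .$$

Then $2^\nu\le1/\rho<2^{\nu+3}$. By (9), Proposition 1 applies with $\beta=2$ and an absolute $\kappa$. Let $Q_j$ be the corresponding projections.

For functions on $\mathbb T$ with values in a finite dimensional normed space, write $|\cdot|$ for the norm of the space and $\|\cdot\|$ for the $L^2$ norm. We use two standard facts, whose constants do not depend on the space.

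First, if $H$ is a trigonometric polynomial of degree at most $n$, then $\|H'\|\le Cn\|H\|$. If its spectrum lies in $n/2\le|k|\le n$, then also $\|H\|\le Cn^{-1}\|H'\|$. These Bernstein inequalities follow from convolution with scalar kernels.

Second, every $H\in C^1$ satisfies Gallagher's sampling inequality

$$\frac1n\sum_{j=0}^{n-1}|H(j/n)|^2\le\|H\|^2+\frac2n\|H\|\,\|H'\|.\tag{10}$$

To see this, apply $\phi(j/n)\le n\int_I\phi+\int_I|\phi'|$ to $\phi=|H|^2$ on $I=[j/n,(j+1)/n]$, and sum over $j$.

The Rademacher–Menshov inequality would give the next estimate with a full logarithm. The square root comes from a comparison with dyadic martingales, as in [8, 9, 13].

**Proposition 6.** *For every $L$, every $J\ge0$ and every $s\in L^2(\mathbb T)$,*

$$\Big\|\max_{0\le j\le J}|Q_js|\Big\|_2\le C\sqrt{\log(J+2)}\,\|s\|_2 .$$

*Proof.* For $b\in\mathbb Z$, let $\Pi_b$ be the projection on $\{k:\langle Lk\rangle\le2^{-b}\}$. It is the identity for $b\le1$. For $b\ge1$, compare it with the ergodic average $2^{-b}\sum_{0\le n<2^b}s(\cdot+nL)$. With $u=2^b\langle Lk\rangle$, the two multipliers differ by at most $C\min(u,1/u)$. This is square summable in $b$, uniformly in $k$. The maximal ergodic theorem in $L^2$ therefore gives

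$$\Big\|\sup_b|\Pi_bs|\Big\|_2\le C\|s\|_2.\tag{11}$$

We may assume that $s$ is a trigonometric polynomial with spectrum in $E$. Let $s_a$ be its part with $2^a\le|k|<2^{a+1}$. Regard $F_a=(Q_js_a)_{0\le j\le J}$ as a function with values in $\ell^p$, where $p=2+\log(J+1)$. On $\mathbb R^{J+1}$, the $\ell^p$ and $\ell^\infty$ norms differ by a factor at most $3$. Since

$$Q_js_a=\Pi_{j+1-a-\lfloor\log_2L\rfloor}\,s_a,$$

inequality (11) gives $\|F_a\|\le C\|s_a\|_2$.

Let $\mathbb E_i$ denote averaging over dyadic intervals of length $2^{-i}$, and put $D_i=\mathbb E_{i+1}-\mathbb E_i$. We claim that

$$\|D_iF_a\|\le C2^{-|i-a|/2}\|F_a\|.\tag{12}$$

For $i\ge a$, this follows from $\|D_iF_a\|\le\|F_a-\mathbb E_iF_a\|\le2^{-i}\|F_a'\|$ and Bernstein's inequality.

For $i\le a$, let $H$ be the primitive of $F_a$ with mean zero, so that $\|H\|\le C2^{-a}\|F_a\|$. The values of $\mathbb E_iF_a$ are difference quotients of $H$. By (10),

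$$\|\mathbb E_iF_a\|^2\le4^{i+1}\big(\|H\|^2+2^{1-i}\|H\|\,\|F_a\|\big)\le C2^{i-a}\|F_a\|^2 .$$

This gives (12) for $i<a$.

The function $\Phi(y)=|y|^2$ on $\ell^p$ satisfies

$$\Phi(y+z)\le\Phi(y)+\Phi'(y)z+(p-1)\Phi(z),$$

because Hölder's inequality bounds its Hessian in the direction $z$ by $2(p-1)\Phi(z)$; see [19]. Apply this to $y=\mathbb E_iF$ and $z=D_iF$, where $F=\sum_aF_a$. The linear term integrates to zero, and $\mathbb E_0F=0$. Using (12) and Young's inequality, we obtain

$$\|F\|^2\le(p-1)\sum_{i\ge0}\|D_iF\|^2\le Cp\sum_a\|F_a\|^2\le Cp\|s\|_2^2 .\qquad∎$$

**Theorem 2.** *For the triangular filter, every $L\in(0,1]$ and every $s\in L^2(\mathbb T)$, the following hold.*

1. *For $N_0\ge16$, we have $\|\max_{N\le N_0}|\mathcal M^Ns|\|_2\le C\sqrt{\log\log N_0}\,\|s\|_2$.*
2. *For almost every $x$, we have $\mathcal M^Ns(x)=o(\sqrt{\log\log N})$.*
3. *If $\sum_k|\widehat s(k)|^2\log\log(|k|+16)<\infty$, then $\mathcal M^Ns\to\mathrm{IMF}_1$ almost everywhere.*

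*Proof.* Outside $E$ the multiplier $\lambda$ equals $0$ or $1$, so we may assume that $s$ has spectrum in $E$. The first claim follows from Propositions 1 and 6.

Given increasing positive integers $J_m$, put

$$s_m=(Q_{J_m}-Q_{J_{m+1}})s,\qquad g_m=\max_{J_m\le j<J_{m+1}}|Q_js|.$$

For these $j$ we have $Q_js=Q_js_m+Q_{J_{m+1}}s$. Proposition 6 gives

$$\|g_m\|_2^2\le C\log(J_{m+1})\,\|s_m\|_2^2+2\sum_{m'>m}\|s_{m'}\|_2^2.\tag{13}$$

With $J_m=2^{2^m}$ we get $\sum_m2^{-m}\|g_m\|_2^2<\infty$. Hence $Q_js=o(\sqrt{\log j})$ almost everywhere, and Proposition 1 gives the second claim.

For the third claim, Theorem 1 and Corollary 1 let us assume that $L$ is irrational. We split $s$ into two parts according to its spectrum.

Suppose first that $\langle Lk\rangle\ge1/(2|k|)$ on the spectrum. There $2^{\nu(k)}\le2k^2$. With $J_m=2^m$, the hypothesis therefore gives $\sum_m(m+1)\|s_m\|_2^2<\infty$. By (13), $\sum_m\|g_m\|_2^2<\infty$. So $Q_js\to0$, and hence $\mathcal M^Ns\to0$, almost everywhere.

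Suppose next that the spectrum lies in $E'=\{k\ne0:\langle Lk\rangle<1/(2|k|)\}$. Let $k\in E'$ be positive, and let $p$ be the integer nearest to $Lk$. Then $|L-p/k|<1/(2k^2)$. By Legendre's theorem [17], $p/k$ reduces to a convergent $p_i/q_i$ of $L$. The bound $|L-p_i/q_i|>1/(2q_iq_{i+1})$ shows that $q_i\le k<q_{i+1}$.

Now $L\rho(k)=|L-p_i/q_i|$, which decreases with $i$. So $\rho$ is a nonincreasing function of $|k|$ on $E'$. Apply Proposition 1 on $E'$ with $\lfloor\log_2(1/\rho)\rfloor$ in place of $\nu$. The resulting projections of $s$ have the form $s-S_{n_j}s$ with $n_j\to\infty$, and (2) completes the proof. ∎

### 3.3 Optimality of the rates

To match these bounds we need frequency trees of controlled size. One rational approximation of $L$ suffices.

**Proposition 7.** *For every $0<\varepsilon<1$ there are $q_\varepsilon$ and $c_\varepsilon>0$ with the following property. Let $|L-p/q|\le q^{-2}$, with $p,q$ coprime and $q\ge q_\varepsilon$. Suppose that $\lambda$ satisfies (9) for $0<|k|\le q^2$. Given a Borel probability measure on $\mathbb T$, there is a real trigonometric polynomial $s$ of degree at most $q^2$, with $\|s\|_\infty\le1$, such that*

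$$\max_{N\le q^4}|\mathcal M^Ns|\ge c_\varepsilon\sqrt{\log\log q}$$

*outside a set of measure at most $\varepsilon$.*

*Proof.* Put $\Lambda=R^{2^{d+1}+2}$, and let $d$ be the largest integer with $4\Lambda^{d+1}\le q$. By maximality $\log q\le Cd^22^d$, so $d\ge c\log\log q$.

For a node $v$ of depth $i$, put

$$b_v=\Lambda^{i+2},\qquad K_v=q\Lambda^{i+1}R^{2v}.$$

Then $b_v\le q/4$ and $8q\le K_v\le qb_v/R^2$. For $u\prec v$ we have $K_u\le K_v/R^2$ and $b_u\le b_v/R^2$. Set $k_0=0$, and choose $k_v\in[K_v,K_v+q)$ with $pk_v\equiv b_v\pmod q$.

Let $k=k_v+\sum_{u\prec v}m_uk_u\in\Omega_v$. Since $R\ge16d$,

$$|k-K_v|\le q+\frac{2dK_v}R\le\frac{K_v}4,\qquad\Big|\sum_{u\prec v}m_ub_u\Big|\le\frac{b_v}{16},\qquad\Big|Lk-\frac{pk}q\Big|\le\frac k{q^2}\le\frac{b_v}{16q}.$$

In particular $0<k\le q^2$. Moreover $Lk$ is congruent modulo one to a number between $7b_v/(8q)$ and $9b_v/(8q)$, and the latter is less than $1/2$. Thus $\rho(k)$ is within a factor $2$ of

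$$\frac{b_v}{LqK_v}=\frac{\Lambda}{Lq^2}\,R^{-2v}.$$

By (9), $\lambda(k)$ is within a factor $12\le R$ of $\mu R^{-4v}$, where $\mu=\Lambda^2/(Lq^2)^2$.

Since $q\ge2$ and $L>0$, we have $p\ge1$ and $L\ge1/(2q)$. Hence $\mu\le1$, and we have a frequency tree. Finally $\mu^{-1}R^{2^{d+2}}\le q^4$, so Proposition 2 gives the result. ∎

**Theorem 3.** *Consider the triangular filter and any irrational $L\in(0,1)$.*

1. *If $1\le\omega(N)=o(\sqrt{\log\log N})$, then a generic $s\in C(\mathbb T)$ satisfies $\limsup_N|\mathcal M^Ns(x)|/\omega(N)=\infty$ almost everywhere.*
2. *If $0\le\psi(k)=o(\log\log k)$, then some $s\in C(\mathbb T)$ with $\sum_k\psi(|k|)|\widehat s(k)|^2<\infty$ satisfies (7).*

*Proof.* Fix $\varepsilon$. Apply Proposition 7, with Lebesgue measure, to the convergents $p/q$ of $L$. This gives polynomials $s_q$ for arbitrarily large $q$.

For the first claim, note that $\max_{N\le q^4}\omega(N)=o(\sqrt{\log\log q})$. Since $\varepsilon$ is arbitrary, Proposition 3 applies with $X=C(\mathbb T)$.

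For the second claim, let $X$ consist of the continuous signals with finite norm

$$\|s\|_X=\|s\|_\infty+\Big(\sum_k\psi(|k|)|\widehat s(k)|^2\Big)^{1/2}.$$

This is a Banach space, and Fejér means show that trigonometric polynomials are dense in it. We have

$$\|s_q\|_X\le1+\max_{0\le k\le q^2}\psi(k)^{1/2}=o(\sqrt{\log\log q}).$$

The signals $s_q/\|s_q\|_X$ therefore verify the hypothesis of Proposition 3 with $\omega=1$. ∎

In the language of orthogonal series, $\log\log k$ is the exact Weyl multiplier of the inner loop. No Diophantine condition on the irrational length is needed.

## 4 Pointwise behavior of IF in the discrete setting

Let $n$ and $l$ be odd positive integers with $2l-1\le n$. Let $W$ be the square of the circulant $n\times n$ matrix of centered averages over $l$ samples. This is the discrete triangular filter, with the periodic extension used in [4]. In finite dimension $(I-W)^Ns$ converges entrywise, so the question becomes how far the entries move on the way. Put

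$$s_j^*=\sup_{N\ge1}\big|\big((I-W)^Ns\big)_j\big|.$$

**Theorem 4.** *Let $n\ge17$.*

1. *For every $l$ and every $s\in\mathbb R^n$, we have $\|s^*\|_2\le C\sqrt{\log\log n}\,\|s\|_2$.*
2. *Let $0<\varepsilon<1$ and $n\ge n_\varepsilon$. For all but at most $Cn^{5/6}$ values of $l$, there is $s\in[-1,1]^n$ such that $s_j^*\ge c_\varepsilon\sqrt{\log\log n}$ for at least $(1-\varepsilon)n$ indices $j$. At these indices the bound is reached within $n^{4/3}$ iterations.*

*Proof.* Put $L=l/n$. Identify $s$ with the real trigonometric polynomial of degree less than $n/2$ that takes the value $s_j$ at $j/n$. Its $L^2$ norm is $n^{-1/2}\|s\|_2$. The iteration is given by (1) with $\lambda(0)=1$ and

$$\lambda(k)=\Big(\frac{\sin\pi Lk}{l\sin(\pi k/n)}\Big)^2,\qquad0<|k|<n/2.$$

Since $2u\le\sin\pi u\le\pi u$ on $[0,\frac12]$, the bounds (9) hold in this range.

(1) If $\langle Lk\rangle\ne0$, then $\langle Lk\rangle\ge1/n$, and so $\nu(k)\le2\log_2n$ for $|k|<n/2$. Thus $Q_js=0$ for $j\ge2\log_2n$. Propositions 1 and 6 now give the claimed bound for $\sup_N|\mathcal M^Ns|$ in $L^2(\mathbb T)$.

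To pass to the grid, apply (10) and Bernstein's inequality to $H=(\mathcal M^Ns)_{N\le N_0}$, with values in $\ell^\infty$. Then let $N_0\to\infty$.

(2) By Dirichlet's theorem there is a reduced fraction $p/q$ with $q\le n^{1/3}$ and

$$|L-p/q|\le\frac1{qn^{1/3}}\le q^{-2}.$$

The number of $l$ for which $q\le n^{1/6}$ is at most

$$\sum_{q\le n^{1/6}}(q+1)\Big(\frac{2n^{2/3}}q+1\Big)\le Cn^{5/6}.$$

For every other $l$, and for large $n$, we have $q\ge q_\varepsilon$, $q^2<n/2$, $q^4\le n^{4/3}$ and $\log\log q\ge\frac12\log\log n$. Apply Proposition 7 with the uniform measure on the grid. ∎

## 5 Conclusions and Outlook

The inner loop of IF never amplifies a Fourier coefficient. Nevertheless, its iterates can be unbounded at almost every instant for a continuous periodic signal. For elementary filters we have determined exactly which lengths allow this. For the triangular filter, the B-splines, and the doubly convolved parabolic and Hann windows, they are the irrational lengths.

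For the triangular filter the effect grows very slowly. In computations, Theorems 2 and 4 are therefore best read as stability estimates. Even if a different number of iterations is chosen at each sample, the energy of the output exceeds that of the signal by a factor of order at most $\log\log n$. This order cannot be lowered.

Two questions remain open. First, our lengths are prescribed, and we do not know what happens when the length is computed from the extrema of the signal. Second, Theorem 1 does not classify non-elementary filters. Corollary 2 shows that a smooth filter can fail at every length, but it does not decide the case of the Fokker–Planck filters of [3].
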